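\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bl}{{\bm\lambda}}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The Exact Complexity Exponent of Learning with Memory Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A memory trace summarizes the past of a partially observable environment by an exponential moving average with forgetting factor $\lambda$. Eberhard, Muehlebach, and Vernade gave upper bounds on the complexity of learning Lipschitz value estimates from traces. They found traces and finite windows comparable for $\lambda<\frac12$, and separated the two in a sequence of environments with $\lambda\to1$. We determine the exact exponent of both the metric entropy and the sample complexity for every $\lambda\in(0,1)$, together with the cost of the shortest window that is as accurate in all environments. With $K$ observations, traces are polynomially cheaper than windows if and only if $\lambda>K^{-1/(K-1)}$ or $\lambda$ is a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. For several traces run in parallel, the same criterion applies to the slowest one, and we obtain the exact exponent whenever none of the forgetting factors is such a root. The main step is a dimension formula for trace space that needs no separation assumption.
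\end{abstract}

\section{Introduction}

An agent that cannot observe the state of its environment has to summarize its past. The usual summary is a window of the last $m$ observations. With $K$ possible observations, the cost of learning a function of this window grows like $K^m$. Eberhard, Muehlebach, and Vernade \cite{emv} proposed the \emph{memory trace}
\[
z_t=\lambda z_{t-1}+(1-\lambda)y_t
\]
as an alternative, and compared the two for offline on-policy evaluation with one-hot observations.

Write $d_\lambda=\log K/\log(1/\lambda)$. They showed that the $L$-Lipschitz functions of a trace have metric entropy $O(L^{\min\{d_\lambda,K-1\}})$, and that a window of metric entropy $O(L^{d_\lambda})$ is nearly as accurate in every environment \cite[Lemma 5.4, Theorem 5.6]{emv}. For $\lambda<\frac12$, traces can in turn imitate windows at a constant-factor cost. In a T-maze of length $k$, windows need entropy $\Omega(K^k)$, whereas a trace with $\lambda=1-1/k$ needs only $O(k^{K-1})$ \cite[Theorems 5.5 and 5.8]{emv}. For a fixed $\lambda>\frac12$, these results compare two upper bounds, so they do not decide whether the trace has an advantage or how large it can be.

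We answer both questions for every $\lambda$. Let $g_\lambda\le\log K$ be the exponential growth rate of the number of distinct traces of length $n$. We prove that the metric entropy and the sample complexity of the $L$-Lipschitz functions of a trace are both
\[
L^{D_\lambda+o(1)},\qquad D_\lambda=\min\Bigl\{K-1,\ \frac{g_\lambda}{\log(1/\lambda)}\Bigr\},
\]
while the shortest window that matches their accuracy in every environment costs $\Theta(L^{d_\lambda})$. We have $g_\lambda<\log K$ exactly when $\lambda$ is \emph{resonant}, meaning that it is a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. Outside this countable set of irrational numbers, the polynomial advantage of traces therefore begins at
\[
\lambda_c=K^{-1/(K-1)}.
\]
This equals $\frac12$ only for $K=2$. It is about $0.669$ for the five observations of the T-maze in \cite{emv}, and about $0.787$ for the eleven observations of the random walk studied there.

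We also treat \emph{banks} of parallel traces, which appear in the experiments of \cite{emv} but not in the theory. When no factor is resonant, the exponent is the value of a small linear program. In all cases, the slowest trace alone decides whether there is a polynomial advantage. Theorem~\ref{thm:main} collects these results, and Corollary~\ref{cor:sep} gives stationary environments that attain the largest possible separation exponent.

\section{Related work}

Guarantees for window memories typically grow exponentially with the window length \cite{efroni,jordan}. Zhao et al.\ \cite{zhao} study linear recurrent memories as state estimators in hidden Markov models, which is a different question from the complexity of the readout. The fractal geometry of contractive recurrent networks was examined by Ti\v no and Hammer \cite{tino}. The link between covers of a space and covers of its Lipschitz functions is classical \cite{kt}.

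For $K=3$ and $\lambda>\frac12$, the space of single traces is a \emph{fat Sierpi\'nski gasket}. Broomhead, Montaldi, and Sidorov \cite{bms} computed its dimension for a special family of resonant factors. Hochman \cite[Theorem 1.16]{hochman} used its symmetry to compute the dimension outside a zero-dimensional set of factors, and his method also handles algebraic systems without exact overlaps. The exact overlaps conjecture on the line was recently proved by OpenAI \cite{openai} and by Kittle and Kogler \cite{kk}. The latter also report an extension to similarities in higher dimensions with a virtually solvable rotation group. In view of these results, we claim no novelty for the dimension of a \emph{single nonresonant} trace.

A bank generates a self-affine set. Rapaport \cite{rapaport}, extending work with Ren \cite{rr}, found the dimension of diagonal self-affine sets whose coordinates have no exact overlaps and pairwise different contraction ratios. This covers nonresonant banks with $K=2$. For $K\ge3$, each ratio is repeated $K-1$ times, and with repeated ratios the expected formula can fail \cite[Section 1.1]{rapaport}. To our knowledge, the formula for banks with $K\ge3$, the formula in terms of $g_\lambda$ at all resonant factors, and the resulting comparison with windows are new.

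Our proof invokes none of these dimension theorems, but it shares several ideas with them. Bounding the entropy of a sum of independent copies, and aligning disjoint blocks of rapidly increasing lengths, are the central devices of \cite{openai,kk}. Decomposition into two-point laws goes back to Varj\'u \cite{varju}, and Gaussian approximation is used in \cite{hochman,kk}. Anisotropic scales and induction over coordinates are used in \cite{rr,rapaport}. We implement these ideas through the estimation error in a Gaussian channel, where symmetry deals with the repeated ratios.

\section{Preliminaries}

\paragraph{Environments.}
The observation space $\cY$ is the standard basis of $\mathbb R^K$, where $K\ge2$, and we put $d=K-1$. Two of the observations are named $\mathtt 0$ and $\mathtt 1$. An environment $\cE$ consists of a reward function $r:\cY\to[0,1]$ and a sequence $(y_t)_{t\in\mathbb Z}$ emitted by a finite, time-homogeneous hidden Markov model. Stationarity is not required. The history is $h=(y_0,y_{-1},\dots)$, and $y_{-j}$ is said to have lag $j$. For a fixed discount factor $\gamma\in[0,1)$, the normalized return and the return error are
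\[
G=(1-\gamma)\sum_{t\ge0}\gamma^t r(y_{t+1})\in[0,1],\qquad
\cR_\cE(f)=\tfrac12\E\bigl[(f(h)-G)^2\bigr].
\]
We write $\cR_\cE(\cF)=\inf_{f\in\cF}\cR_\cE(f)$. On $[0,1]$-valued functions, $\cR_\cE$ is $1$-Lipschitz in the sup-norm. In every environment that we construct, $r(\mathtt 1)=1$ and all other rewards are zero.

\paragraph{Traces and banks.}
The trace of a finite or infinite history is $z_\lambda(h)=(1-\lambda)\sum_{j<|h|}\lambda^jy_{-j}$. Traces have norm at most $1$, and any two are at distance at most $\sqrt2$. A \emph{bank} is a tuple $\bl=(\lambda_1,\dots,\lambda_p)$ with $1>\lambda_1>\dots>\lambda_p>0$. We put $\chi_a=\log(1/\lambda_a)$ and $z_\bl=(z_{\lambda_1},\dots,z_{\lambda_p})$, and call the $p$ components of such a vector its \emph{blocks}. Let $\cZ_\bl^n=z_\bl(\cY^n)$ and $\cZ_\bl=z_\bl(\cY^\infty)$. If $A$ is the linear map that multiplies block $a$ by $\lambda_a$, then
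\begin{equation}\label{eq:affine}
\cZ_\bl=\cZ_\bl^n+A^n\cZ_\bl .
\end{equation}
Each block of $\cZ_\bl$ lies in a translate of the $d$-dimensional space $V=\{x\in\mathbb R^K:\sum_ix_i=0\}$.

\paragraph{Resonance.}
Since $|\cZ_\lambda^{n+m}|\le|\cZ_\lambda^n||\cZ_\lambda^m|$, we can define
\[
g_\lambda=\lim_{n\to\infty}\tfrac1n\log|\cZ_\lambda^n|=\inf_{n\ge1}\tfrac1n\log|\cZ_\lambda^n|.
\]
For words $w,w'$ of equal length, each coordinate of $(z_\lambda(w)-z_\lambda(w'))/(1-\lambda)$ is a polynomial in $\lambda$ with coefficients in $\{-1,0,1\}$. Every such polynomial arises from two words over $\{\mathtt 0,\mathtt 1\}$. Hence $g_\lambda<\log K$ if $\lambda$ is resonant. Otherwise, $z_\lambda$ is injective on each $\cY^n$ and $g_\lambda=\log K$. Rational factors are nonresonant \cite[Theorem 4.1]{emv}, as are transcendental ones. We call a bank \emph{regular} if $p=1$ or if none of its factors is resonant. In particular, every single trace is regular.

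\paragraph{Function classes and their cost.}
Let $N_\delta$ denote the $\delta$-covering number, in the Euclidean norm for sets of vectors and in the sup-norm for functions. The metric entropy is $H_\delta=\log N_\delta$, and the Minkowski dimension is $\dim=\lim_{\delta\to0}H_\delta/\log(1/\delta)$. Without a subscript, $H$ is Shannon entropy. Logarithms are natural.

The class $\cF_m$ consists of all $[0,1]$-valued functions of the last $m$ observations, and
\[
\cF_{\bl,L}=\{f\circ z_\bl\mid f:\cZ_\bl\to[0,1]\text{ is $L$-Lipschitz}\}.
\]
Any assignment of values in $[0,1]$ to points at mutual distance at least $1/L$ extends to such an $f$, by McShane's extension followed by clipping.

The \emph{sample complexity} $n_\epsilon(\cF)$ is the least $n$ for which some rule maps the reward function and $n$ independent trajectories to an estimate $\hat f\in\cF$ with $\E\,\cR_\cE(\hat f)\le\cR_\cE(\cF)+\epsilon$ in every environment. Unless stated otherwise, asymptotic notation treats $K,\gamma,\bl$, and $\epsilon$ as fixed.

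\section{The dimension of trace space}

When $\lambda>\frac12$, the pieces in \eqref{eq:affine} overlap, and different words can have extremely close traces. The following result shows that such near-coincidences do not reduce the dimension.

\begin{theorem}[Dimension]\label{thm:dim}
For every regular bank, $\dim\cZ_\bl$ exists and equals
\begin{equation}\label{eq:D}
D_\bl=\max\Bigl\{\sum_{a=1}^px_a\ \Big|\ 0\le x_a\le K-1,\ \sum_{a=1}^p\chi_ax_a\le g_{\lambda_1}\Bigr\}.
\end{equation}
In particular, $\dim\cZ_\lambda=\min\{K-1,\,g_\lambda/\log(1/\lambda)\}$ for every $\lambda\in(0,1)$.
\end{theorem}

One can read \eqref{eq:D} as a budget. Each observation supplies $g_{\lambda_1}$ nats, and each dimension of block $a$ consumes $\chi_a$ nats per step. The optimum fills the slowest blocks first. With $\kappa_a=\min\{g_{\lambda_1},d(\chi_1+\dots+\chi_a)\}$ and $\kappa_0=0$, it is $x_a=(\kappa_a-\kappa_{a-1})/\chi_a$. Therefore
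\begin{equation}\label{eq:Dsum}
D_\bl=\sum_{a=1}^p\Bigl(\frac1{\chi_a}-\frac1{\chi_{a+1}}\Bigr)\kappa_a,\qquad\text{where }\frac1{\chi_{p+1}}=0.
\end{equation}
For nonresonant banks, this is Falconer's affinity dimension \cite{falconer}.

For the lower bound, we feed random observations to the bank and measure the information in a noisy reading of its state. Call a random vector in $V^p$ \emph{symmetric} if its law is unchanged when the same permutation of the $K$ coordinates is applied to all blocks. Let $\zeta$ be an independent standard Gaussian vector in $V^p$. For a bounded random vector $U$ and $s\in\mathbb R$, define the mutual information
\[
I_s(U)=I(U;A^{-s}U+\zeta).
\]
If $A^{-s}U$ lies in a union of $N$ balls of radius $R$, then
\begin{equation}\label{eq:capacity}
I_s(U)\le\log N+R^2/2.
\end{equation}
Indeed, the index of a ball containing $A^{-s}U$ has entropy at most $\log N$. Given this index, the information is at most the mean Kullback--Leibler divergence of $\mathcal N(A^{-s}U,\mathrm{Id})$ from the standard Gaussian at the center of the ball, which is at most $R^2/2$.

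\begin{proposition}[Information rate]\label{prop:rate}
Let $\bl$ be any bank, and let $\xi_0,\xi_1,\dots$ be independent copies of a finitely supported symmetric vector in $V^p$. Put $X=\sum_{j\ge0}A^j\xi_j$ and $X_n=\sum_{j<n}A^j\xi_j$. For $S\subset\{1,\dots,p\}$, let $X_n^S$ consist of the blocks indexed by $S$, and let $\rho_S=\lim_nH(X_n^S)/n$, with $\rho_\emptyset=0$. Then
\[
\lim_{s\to\infty}\frac{I_s(X)}s\ \ge\ \min_S\Bigl\{\rho_S+d\sum_{a\notin S}\chi_a\Bigr\}.
\]
\end{proposition}
\begin{proof}
The limits $\rho_S$ exist by subadditivity. The rest is proved in Appendix~\ref{app}.
\end{proof}

At a resonant factor, uniformly random words give some traces more weight than others. We instead draw segments of length $\ell$ uniformly from the \emph{distinct} traces. The next lemma shows that little entropy is lost between segments. Its use of algebraic conjugates follows Garsia \cite{garsia}.

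\begin{lemma}[Carries]\label{lem:carry}
Let $\lambda$ be resonant, and let $\xi_0,\xi_1,\dots$ be independent and uniform on $\cZ_\lambda^\ell$. There is a constant $c$, depending only on $\lambda$ and $K$, such that $X_n=\sum_{j<n}\lambda^{\ell j}\xi_j$ satisfies
\[
H(X_n)\ge n\bigl(\ell g_\lambda-c\log(2\ell)\bigr)\qquad\text{for all }n,\ell\ge1.
\]
\end{lemma}
\begin{proof}
Let $B_\ell$ be the set of numbers that can be written both as $\lambda^{-\ell}P(\lambda)$ and as $Q(\lambda)$, where $P,Q$ are polynomials with coefficients in $\{-1,0,1\}$ and $\deg P<\ell$. Let $x\in B_\ell$, and let $\iota:\mathbb Q(\lambda)\to\mathbb C$ be a field embedding. If $|\iota(\lambda)|\ge1$, the first expression gives $|\iota(x)|\le\ell$. Otherwise, the second gives $|\iota(x)|\le1/(1-|\iota(\lambda)|)$. A resonant number is an algebraic integer, so the embeddings jointly map $\mathbb Z[\lambda]\supset B_\ell$ to a lattice of rank $\deg\lambda$. Hence $|B_\ell|=O(\ell^{\deg\lambda})$.

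If two outcomes of $(\xi_0,\dots,\xi_{n-1})$ give the same $X_n$, then each coordinate of the difference of their first terms lies in $(1-\lambda)\lambda^\ell B_\ell$. Thus $H(\xi_0\mid X_n)\le K\log|B_\ell|$. By independence, $H(\xi_0,X_n)=H(\xi_0)+H(X_{n-1})$, so
\[
H(X_n)\ge H(X_{n-1})+\log|\cZ_\lambda^\ell|-K\log|B_\ell|.
\]
The claim follows by induction, since $\log|\cZ_\lambda^\ell|\ge\ell g_\lambda$.
\end{proof}

Call $w,w'\in\cY^n$ \emph{$a$-separated} if $\norm{z_{\lambda_b}(w)-z_{\lambda_b}(w')}\ge2\lambda_b^n$ for some $b\le a$. Older observations cannot close such a gap, as they change the difference by at most $\sqrt2\lambda_b^n$. Let $P_a(n)$ be the largest size of a pairwise $a$-separated subset of $\cY^n$.

\begin{lemma}[Separated words]\label{lem:words}
For a regular bank and $1\le a\le p$, we have $\liminf_n\frac1n\log P_a(n)\ge\kappa_a$.
\end{lemma}
\begin{proof}
After dropping the later blocks, we may assume that $a=p$. A largest separated set is maximal. By \eqref{eq:affine}, the set $A^{-n}\cZ_\bl$ is therefore covered by $P_p(n)$ balls of radius $3\sqrt p$. For every $X$ supported in a translate of $\cZ_\bl$, \eqref{eq:capacity} gives
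\begin{equation}\label{eq:PI}
\log P_p(n)\ge I_n(X)-9p/2.
\end{equation}

Suppose that no factor is resonant. Apply Proposition~\ref{prop:rate} with $\xi_0$ uniform on $\cZ_\bl^1$, shifted to have mean zero. This vector is symmetric and lies in $V^p$. Each block of $X_n$ determines the underlying word, so $\rho_S=\log K$ for all $S\ne\emptyset$. Hence $\lim_nI_n(X)/n\ge\kappa_p$.

Otherwise, $p=1$ and $\lambda=\lambda_1$ is resonant. Apply the proposition to the factor $\lambda^\ell$, with $\xi_0$ uniform on $\cZ_\lambda^\ell$ and shifted to have mean zero. Scale $n$ for $\lambda$ is scale $n/\ell$ for $\lambda^\ell$. Thus \eqref{eq:PI} and Lemma~\ref{lem:carry} yield
\[
\liminf_n\tfrac1n\log P_1(n)\ge\min\{g_\lambda-c\log(2\ell)/\ell,\ d\chi_1\}.
\]
Now let $\ell\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Let $\delta=e^{-s}$ with $s\to\infty$, and write $g=g_{\lambda_1}$.

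\emph{Lower bound.} Put $n_a=\lfloor s/\chi_a\rfloor$ and $n_{p+1}=0$. For each $a$, fill the lags in $[n_{a+1},n_a)$ with a word from a fixed largest $a$-separated set. Fill the lags from $n_1$ onward with $\mathtt 0$. Take two different histories of this form, and let $[n_{a+1},n_a)$ be the most recent segment on which they differ. For some $b\le a$, their traces in block $b$ are at distance at least
\[
(2-\sqrt2)\lambda_b^{n_a}\ge(2-\sqrt2)\lambda_a^{n_a}>\delta/2.
\]
Lemma~\ref{lem:words} and \eqref{eq:Dsum} now give
\[
\log N_{\delta/4}(\cZ_\bl)\ge\sum_a\log P_a(n_a-n_{a+1})\ge sD_\bl-o(s).
\]

\emph{Upper bound.} If $d\sum_a\chi_a\le g$, then $D_\bl=dp$ is the dimension of an affine space containing $\cZ_\bl$. Otherwise, let $a$ be the first index with $d(\chi_1+\dots+\chi_a)>g$, and use \eqref{eq:affine} with $n=\lceil s/\chi_a\rceil$. Regularity gives $\log|\cZ_\bl^n|=ng+o(n)$. Block $b$ of $A^n\cZ_\bl$ has diameter $O(\delta)$ if $b\ge a$, and $O(\delta e^{s(1-\chi_b/\chi_a)})$ if $b<a$. Covering each block by a $d$-dimensional grid, we obtain
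\[
\frac{\log N_\delta(\cZ_\bl)}s\le\frac g{\chi_a}+d\sum_{b<a}\Bigl(1-\frac{\chi_b}{\chi_a}\Bigr)+o(1)=D_\bl+o(1).\qedhere
\]
\end{proof}

\section{Complexity of learning with traces and windows}

Throughout this section, the \emph{cost} $\cC(\cF)$ stands for either $H_\epsilon(\cF)$ or $n_\epsilon(\cF)$. All statements hold for both choices. We first reduce the cost to a covering number, using standard covering and unseen-label arguments.

\begin{lemma}[Cost]\label{lem:cost}
Let $0<\epsilon<1/64$. Then $\cC(\cF_m)=\Theta(K^m)$ and, for every bank, $\cC(\cF_{\bl,L})=\Theta(N_{1/L}(\cZ_\bl))$.
\end{lemma}
\begin{proof}
\emph{Upper bounds.} Rounding function values gives $H_\epsilon(\cF_m)\le K^m\log\lceil1/\epsilon\rceil$. For traces, partition $\cZ_\bl$ into at most $N_{\epsilon/(4L)}(\cZ_\bl)$ cells of diameter at most $\epsilon/(2L)$. An $L$-Lipschitz function varies by at most $\epsilon/2$ on a cell, so rounding one value per cell gives
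\begin{equation}\label{eq:Hupper}
H_\epsilon(\cF_{\bl,L})\le N_{\epsilon/(4L)}(\cZ_\bl)\log\lceil1/\epsilon\rceil .
\end{equation}
An $\epsilon/4$-cover of a class $\cF$ yields an $\epsilon/2$-cover inside $\cF$ of no greater size. Minimizing the empirical return error over this cover and applying Hoeffding's inequality, as in \cite[Theorem 5.1]{emv}, gives
\begin{equation}\label{eq:nupper}
n_\epsilon(\cF)=O\bigl(\epsilon^{-2}(1+H_{\epsilon/4}(\cF))\bigr).
\end{equation}
In a fixed Euclidean space, covering and packing numbers at comparable radii agree up to constant factors. This proves the upper bounds.

\emph{Lower bounds.} For windows, choose $N=K^m$ histories $h_1,\dots,h_N$ with distinct windows. For traces, choose $N=\Omega(N_{1/L}(\cZ_\bl))$ histories whose traces are at mutual distance at least $2/L$. In both cases, the class $\cF$ realizes all binary labelings of these histories, so $H_\epsilon(\cF)\ge N\log2$.

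For $x\in\{\mathtt 0,\mathtt 1\}$, let $\tau_{i,x}$ be the $2\ell$-periodic trajectory that agrees with $h_i$ at lags below $\ell$ and has $y_1=\dots=y_\ell=x$. Choose $\ell$ so large that $\gamma^\ell\le1/8$. For windows, also require $\ell\ge m$. For traces, require the time-zero trace of $\tau_{i,x}$ to be within $1/(8L)$ of $z_\bl(h_i)$. The returns of $\tau_{i,\mathtt 0}$ and $\tau_{i,\mathtt 1}$ then differ by at least $3/4$, while the predictions of any $f\in\cF$ differ by at most $1/4$. The two residuals differ by at least $1/2$, so the loss $\frac12(f-G)^2$, averaged over $x$, is at least $1/32$.

Given labels $x_1,\dots,x_N$, consider the environment that draws $i$ uniformly and emits $\tau_{i,x_i}$. Its hidden chain consists of $N$ disjoint cycles. It satisfies $\cR_\cE(\cF)=0$, because its $N$ windows are distinct, or its $N$ traces are at mutual distance at least $1/L$. Now draw the labels independently and uniformly. With $n\le N/2$ trajectories, the test index $i$ is absent from the data with probability at least $1/2$. On this event, $x_i$ is independent of the estimate. The expected error is therefore at least $1/64$ for some labeling, and $n_\epsilon(\cF)>N/2$.
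\end{proof}

\subsection{The shortest matching window}

Define
\[
m(L)=\min\{m\mid\cR_\cE(\cF_m)\le\cR_\cE(\cF_{\bl,L})+\epsilon\text{ for every environment }\cE\}.
\]
Replacing all observations of lag at least $m$ by $\mathtt 0$ moves $z_\bl$ by at most $\sqrt{2p}\,\lambda_1^m$. As in \cite[Theorem 5.6]{emv}, it follows that
\begin{equation}\label{eq:ttw}
\cR_\cE(\cF_m)\le\cR_\cE(\cF_{\bl,L})+\sqrt{2p}\,L\lambda_1^m .
\end{equation}
To show that this window length is necessary, we use sparse sequences, whose traces remain separated for every forgetting factor. Fix an integer $q\ge2$ with $\lambda_1+\lambda_1^q<1$, and put
\[
c_0=(1-\lambda_1)\Bigl(1-\frac{\lambda_1}{1-\lambda_1^q}\Bigr)>0,\qquad
\epsilon_0=\min\Bigl\{\frac1{64},\frac{(1-\gamma)^2}{8q}\Bigr\}.
\]

\begin{lemma}[Delay line]\label{lem:delay}
For every positive multiple $k$ of $q$, there is a stationary environment $\cE_k$ in which
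\[
\cR_{\cE_k}(\cF_{k-1})\ge\epsilon_0,\qquad\cR_{\cE_k}(\cF_k)=0,\qquad
\cR_{\cE_k}(\cF_{\bl,L})=0\ \text{ for all }L\ge\lambda_1^{-k}/c_0 .
\]
\end{lemma}
\begin{proof}
Draw a phase $\varphi$ uniformly modulo $q$. The observation sequence has period $k$. It equals $\mathtt 0$ at all times $t\not\equiv\varphi\pmod q$, and the other $k/q$ entries of a period are independent and uniform on $\{\mathtt 0,\mathtt 1\}$. This process is stationary. It is emitted by the finite chain whose state consists of $t-\varphi$ modulo $q$ and the last $k$ observations. These observations determine the return, so $\cR_{\cE_k}(\cF_k)=0$.

With probability $1/q$, we have $\varphi\equiv1$. On this event, condition on all entries of the period except $y_1$. This fixes the window of length $k-1$, while the two equally likely values of $y_1$ give returns at least $1-\gamma$ apart. Hence $\cR_{\cE_k}(\cF_{k-1})\ge(1-\gamma)^2/(8q)$.

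Two different histories of $\cE_k$ first differ at some lag $j<k$, where one shows $\mathtt 1$ and the other shows $\mathtt 0$. In the latter history, occurrences of $\mathtt 1$ are at least $q$ steps apart. The $\mathtt 1$-coordinates of their traces in the first block therefore differ by at least
\[
(1-\lambda_1)\Bigl(\lambda_1^j-\frac{\lambda_1^{j+1}}{1-\lambda_1^q}\Bigr)=c_0\lambda_1^j\ge1/L .
\]
Thus the return extends to a function in $\cF_{\bl,L}$.
\end{proof}

\subsection{The critical forgetting factor}

We can now state the main result. Recall that $\lambda_c=K^{-1/(K-1)}$ and $d_\lambda=\log K/\log(1/\lambda)$.

\begin{theorem}[Traces versus windows]\label{thm:main}
Let $\bl$ be a bank and $0<\epsilon<\epsilon_0$. The following hold as $L\to\infty$, for both metric entropy and sample complexity.
\begin{enumerate}
\item[(i)] The shortest matching window has length $m(L)=\log L/\chi_1+O(1)$ and cost $\cC(\cF_{m(L)})=\Theta(L^{d_{\lambda_1}})$.
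\item[(ii)] If the bank is regular, and in particular for every single trace, $\cC(\cF_{\bl,L})=L^{D_\bl+o(1)}$.
\item[(iii)] If $\lambda_1\le\lambda_c$ and $\lambda_1$ is nonresonant, then $\cC(\cF_{\bl,L})=\cC(\cF_{m(L)})^{1+o(1)}$. In every other case, $\cC(\cF_{\bl,L})=O(\cC(\cF_{m(L)})^\alpha)$ for some $\alpha<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound on $m(L)$ follows from \eqref{eq:ttw}. Let $k$ be the largest multiple of $q$ with $\lambda_1^{-k}\le c_0L$. Lemma~\ref{lem:delay} gives $m(L)\ge k=\log L/\chi_1-O(1)$. Lemma~\ref{lem:cost} now proves (i), and together with Theorem~\ref{thm:dim} it proves (ii).

For (iii), let $D_1=\dim\cZ_{\lambda_1}=\min\{d,g_{\lambda_1}/\chi_1\}$. The condition $\lambda_1\le\lambda_c$ is equivalent to $d_{\lambda_1}\le d$. Hence $D_1=d_{\lambda_1}$ under the first hypothesis of (iii), and $D_1<d_{\lambda_1}$ otherwise.

In the first case, projection onto the first block gives $N_{1/L}(\cZ_\bl)\ge L^{d_{\lambda_1}-o(1)}$. Equation \eqref{eq:affine} with $n=\lceil\log L/\chi_1\rceil$ gives $N_{1/L}(\cZ_\bl)=O(K^n)=O(L^{d_{\lambda_1}})$.

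In the second case, (ii) suffices if $p=1$. If $p\ge2$, use \eqref{eq:affine} with $n=\lceil\log L/\chi_2\rceil$, and put $\theta=\chi_1/\chi_2<1$. All blocks of $A^n\cZ_\bl$ except the first have diameter $O(1/L)$, so
\[
N_{1/L}(\cZ_\bl)\le K^n(L\lambda_1^n)^{D_1+o(1)}=L^{\theta d_{\lambda_1}+(1-\theta)D_1+o(1)}.
\]
This exponent is less than $d_{\lambda_1}$. In both cases, the claim follows from (i) and Lemma~\ref{lem:cost}.
\end{proof}

For example, with $K=11$ and $\lambda=\frac34$, both memories have exponent about $8.3$. With $K=5$ and $\bl=(\frac9{10},\frac12)$, the bank has exponent about $5.7$ and the matching window has exponent about $15.3$.

\subsection{Separations}

The theorem gives a counterpart of the T-maze separation in which the forgetting factors are fixed, short windows make a constant error, and the exponent is optimal.

\begin{corollary}[Optimal separation]\label{cor:sep}
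Let $\bl$ be regular, $0<\epsilon<\epsilon_0$, and $\alpha=D_\bl/d_{\lambda_1}$. The stationary environments of Lemma~\ref{lem:delay} satisfy
\begin{align*}
\min_m\{\cC(\cF_m)\mid\cR_{\cE_k}(\cF_m)\le\epsilon\}&=\Theta(K^k),\\
\inf_L\{\cC(\cF_{\bl,L})\mid\cR_{\cE_k}(\cF_{\bl,L})=0\}&=K^{(\alpha+o(1))k}.
\end{align*}
For any sequence of environments with $\cR_{\cE_k}(\cF_{k-1})>\epsilon$, the second quantity is at least $K^{(\alpha-o(1))k}$.
\end{corollary}
\begin{proof}
The first line follows from Lemmas~\ref{lem:cost} and~\ref{lem:delay}. The choice $L=\lambda_1^{-k}/c_0$ gives zero error in the delay line. In any environment with $\cR_\cE(\cF_{k-1})>\epsilon$, zero error requires $L=\Omega(\lambda_1^{-k})$ by \eqref{eq:ttw}. Apply Theorem~\ref{thm:main}(ii) and the identity $\lambda_1^{-D_\bl}=K^\alpha$.
\end{proof}

If $\lambda$ may depend on $k$, as in \cite[Theorem 5.8]{emv}, then the trace cost $O(k^{K-1})$ in that theorem can be lowered to a constant. This is elementary: it suffices to display the cue for many steps.

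\begin{example}[Long cue]
Let $k\ge2$ and draw $x$ uniformly from $\{\mathtt 0,\mathtt 1\}$. Consider the nonstationary, $2k$-periodic environment with $y_t=\mathtt 0$ for $2-k\le t\le0$ and $y_t=x$ for $1\le t\le k+1$. A window shorter than $k$ does not reveal $x$ and has error at least $(1-\gamma)^2/8$. Zero error with windows thus costs $\Omega(K^k)$. For $\lambda=2^{-1/k}$, the two possible traces are at distance at least $\lambda^{k-1}-\lambda^{2k}\ge\frac14$, so $\cF_{\lambda,4}$ has zero error. Since $\cZ_\lambda$ lies in the probability simplex, \eqref{eq:Hupper} and \eqref{eq:nupper} bound the cost of this class independently of $k$.
\end{example}

\section{Discussion \& conclusion}

A memory trace can be polynomially cheaper than a matching window for exactly two reasons. Either its $K-1$ dimensions cannot hold all the information that a window would retain, or different finite histories have exactly the same trace. Near-coincidences have no further effect on the exponent. In particular, for $K\ge3$ and nonresonant $\lambda\in(\frac12,\lambda_c]$, the pieces of trace space overlap but no polynomial advantage results.

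Our results have three limitations. First, they concern fixed accuracy and leave the $o(1)$ in the exponent unquantified, so a subpolynomial advantage below $\lambda_c$ remains possible. Second, for banks of two or more traces that contain a resonant factor, we decide whether there is a polynomial advantage but do not determine its size in general. Third, the sample complexity lower bounds are worst-case statements about learners that output a member of the class, and their proof uses nonstationary environments. The statements about metric entropy and window length are unchanged if only stationary environments are allowed.

\appendix
\section{Proof of Proposition~\ref{prop:rate}}\label{app}

The proof distinguishes two cases. Either almost all the entropy of $X_n$ is visible at scales slightly beyond $n$, or $X_n$ has a constant amount of uncertainty at some single finer scale. In the second case, disjoint parts of the series $X$ add up to a large Gaussian in one block. That block then carries information at the maximal rate, and we remove it by induction.

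\subsection{Estimation in Gaussian noise}

For a square-integrable random vector $U=(U^1,\dots,U^p)$ in $V^p$, define
\[
M^a(U)=\E\norm{U^a-\E[U^a\mid U+\zeta]}^2,\qquad M(U)=\sum_aM^a(U).
\]
Put $M_s^a(U)=M^a(A^{-s}U)$ and $M_s(U)=M(A^{-s}U)$. These quantities depend only on the law of $U$ and are invariant under translation. Estimating $U^a$ by $U^a+\zeta^a$ shows that $M^a(U)\le d$. We write $\Gamma_\Sigma$ for an independent centered Gaussian with covariance $\Sigma$. If $\Sigma$ has eigenvalues $v_i$, then $M(\Gamma_\Sigma)=\sum_iv_i/(1+v_i)$. We use three further facts.

\paragraph{(F1) Conditioning.}
Side information cannot increase the optimal squared error. Hence $M^a$ of a mixture of laws is at least the average of $M^a$ over its components. In particular, adding an independent vector to $U$ cannot decrease $M^a(U)$.

\paragraph{(F2) Lower semicontinuity.}
If $U_j\to U$ in law, then $\liminf_jM^a(U_j)\ge M^a(U)$. To see this, let $\mu$ be the law of $U$ and $\phi$ the density of $\zeta$. Then
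\[
M^a(U)=\int\frac{\iint\norm{x^a-\tilde x^a}^2\phi(w-x)\phi(w-\tilde x)\,\mu(dx)\mu(d\tilde x)}{2\int\phi(w-x)\,\mu(dx)}\,dw .
\]
For fixed $w$, both inner integrands are bounded and continuous, and the denominator is positive. The quotient is thus continuous under weak convergence, and Fatou's lemma applies.

\paragraph{(F3) Information and estimation error.}
For bounded $U$, the I-MMSE identity \cite{gsv,pv} states the following. If $\tilde U=(e^{t_a}U^a)_a$, then $I(U;\tilde U+\zeta)$ is differentiable in $(t_1,\dots,t_p)$, with partial derivatives $M^a(\tilde U)$. Since $I_s(U)\to0$ as $s\to-\infty$ by \eqref{eq:capacity}, we get
\[
I_s(U)=\int_{-\infty}^s\sum_a\chi_aM_u^a(U)\,du .
\]
If $U$ is finitely supported, then $I_s(U)\to H(U)$ as $s\to\infty$, because $U$ can be decoded with vanishing error probability.

\medskip
A \emph{splitting} of $U$ is a pair $(C,J)$ of bounded random vectors such that $C+\sigma J$ has the law of $U$, where $\sigma$ is an independent uniform sign. Put $c_1=2(\E\norm\zeta^4)^{1/2}\ge1$.

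\begin{lemma}[Splitting]\label{lem:split}
Let $U$ be bounded with $M(U)\ge t>0$. Then $U$ has a splitting with $\norm J\le c_1/\sqrt t$ and $\E\norm J^2\ge t/4$. If $U$ is symmetric, so is $J$.
\end{lemma}
\begin{proof}
Let $U'$ be a conditionally independent copy of $U$ given $W=U+\zeta$. The pair $(U,U')$ is exchangeable, and $\zeta'=W-U'$ is standard Gaussian. Hence $J_0=(U-U')/2=(\zeta'-\zeta)/2$ satisfies
\[
\E\norm{J_0}^2=M(U)/2\ge t/2,\qquad\E\norm{J_0}^4\le\E\norm\zeta^4 .
\]
Set $(C,J)=((U+U')/2,J_0)$ if $\norm{J_0}\le c_1/\sqrt t$, and $(C,J)=(U,0)$ otherwise. The condition is unchanged when $U$ and $U'$ are swapped, so this is a splitting. The discarded second moment is at most $t\,\E\norm{J_0}^4/c_1^2\le t/4$. The construction commutes with coordinate permutations, which gives the last claim.
\end{proof}

\begin{lemma}[Gaussian substitution]\label{lem:clt}
Let $Y$ be a bounded random vector. For each $u\in\mathbb N$, let $U_{u,1},\dots,U_{u,k_u}$ be independent of each other and of $Y$, with splittings $(C_{u,i},J_{u,i})$. Suppose that $\norm{J_{u,i}}\le\delta_u\to0$ and $\sum_i\E J_{u,i}J_{u,i}^\top\to\Sigma$. Then, for every block $b$,
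\[
\liminf_{u\to\infty}M^b\Bigl(Y+\sum_iU_{u,i}\Bigr)\ge M^b(Y+\Gamma_\Sigma).
\]
\end{lemma}
\begin{proof}
Realize $Y$, the splittings, and their signs independently on one probability space. The matrices $\Sigma_u=\sum_iJ_{u,i}J_{u,i}^\top$ satisfy, in the Frobenius norm,
\[
\E\norm{\Sigma_u-\E\Sigma_u}^2\le\sum_i\E\norm{J_{u,i}}^4\le\delta_u^2\operatorname{tr}\E\Sigma_u\to0 .
\]
Pass to a subsequence that attains the lower limit and along which $\Sigma_u\to\Sigma$ almost surely. Fix an outcome of the splittings for which this convergence holds. The characteristic function of $\sum_i\sigma_iJ_{u,i}$ is then
\[
\prod_i\cos\langle w,J_{u,i}\rangle\to\exp(-w^\top\Sigma w/2),
\]
since $\delta_u\to0$. Thus $Y+\sum_i\sigma_iJ_{u,i}$ converges to $Y+\Gamma_\Sigma$ in conditional law. By (F1) and translation invariance, $M^b(Y+\sum_iU_{u,i})$ is at least the mean of $M^b$ over these conditional laws. Now apply (F2) and Fatou's lemma.
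\end{proof}

\subsection{Uncertainty is confined to few scales}

\begin{lemma}[Few scales]\label{lem:few}
In the setting of Proposition~\ref{prop:rate}, there is a constant $c_2$ such that, for all $n\ge1$ and $t\in(0,1]$,
\[
\operatorname{Leb}\{s\in\mathbb R\mid M_s(X_n)\ge t\}\le c_2\,n\log(2/t).
\]
\end{lemma}
\begin{proof}
We first claim that there is a $\delta_0\in(0,1]$ with the following property. If $U$ has a splitting with $\norm J\le\delta_0$ and $k\,\E\norm J^2\ge1$, then the sum of $k$ independent copies of $U$ has $M\ge1/3$.

We may assume that $k\,\E\norm J^2=1$. Indeed, we can keep $(C,J)$ with probability $1/(k\,\E\norm J^2)$ and otherwise replace it by $(C+\sigma'J,0)$, using an independent coin and a fresh sign $\sigma'$. If the claim failed, there would be counterexamples with $\delta_0\to0$. Along a subsequence, $k\,\E JJ^\top$ would converge to some $\Sigma$ of trace $1$. Since $M(\Gamma_\Sigma)\ge1/2$, this contradicts Lemma~\ref{lem:clt} with $Y=0$.

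Now fix $t$. Define $u\ge0$ by $\lambda_1^uc_1/\sqrt t=\delta_0$, and put $k=\lceil4\lambda_p^{-2u}/t\rceil$. Neither number depends on $n$ or $s$, and $\log(k+1)=O(\log(2/t))$. Let $T$ be the sum of $k$ independent copies of $X_n$. If $M_s(X_n)\ge t$, take the splitting $(C,J)$ of $A^{-s}X_n$ from Lemma~\ref{lem:split}. Then $(A^uC,A^uJ)$ is a splitting of $A^{-(s-u)}X_n$ that satisfies the hypotheses of the claim. Hence $M_{s-u}(T)\ge1/3$, and (F3) gives
\[
\operatorname{Leb}\{s\mid M_s(X_n)\ge t\}\le3\int_{\mathbb R}M_s(T)\,ds\le3H(T)/\chi_1 .
\]
If $\xi_0$ takes $B$ values, then a sum of $k$ copies of $\xi_0$ takes at most $(k+1)^B$ values. As $T$ is a function of $n$ such sums, $H(T)\le nB\log(k+1)$.
\end{proof}

\subsection{Induction over the blocks}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
We can write $X=\xi_0+AX'$, where $X'$ is a copy of $X$ independent of $\xi_0$. By (F1), $M^b_{s+1}(X)\ge M^b_s(X)$. Therefore
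\[
\bar M^b(s)=\lim_{j\to\infty}M^b_{s+j}(X)=\sup_{j\in\mathbb Z}M^b_{s+j}(X)
\]
exists and has period $1$. By (F3) and monotone convergence, the limit in the proposition exists and equals
\begin{equation}\label{eq:kappa}
\kappa(X)=\sum_b\chi_b\int_0^1\bar M^b(s)\,ds .
\end{equation}
We argue by induction on $p$, with $\kappa=0$ when there are no blocks. For $\eta>0$, put
\[
t_n(\eta)=\sup_{s\ge(1+\eta)n}M_s(X_n).
\]

\paragraph{Case 1: $t_n(\eta)\to0$ for every $\eta>0$.}
By (F3), the layer-cake formula, and Lemma~\ref{lem:few}, for large $n$,
\[
H(X_n)-I_{(1+\eta)n}(X_n)\le\chi_p\int_{(1+\eta)n}^\infty M_s(X_n)\,ds\le\chi_pc_2\,n\int_0^{t_n(\eta)}\log(2/t)\,dt=o(n).
\]
Facts (F1) and (F3) also give $I_s(X)\ge I_s(X_n)$. Hence $(1+\eta)\kappa(X)\ge\rho_{\{1,\dots,p\}}$. Letting $\eta\to0$ proves the proposition in this case.

\paragraph{Case 2: otherwise.}
There are $\eta,t>0$ and infinitely many $n$ for which $M_{s_n}(X_n)\ge t$ at some $s_n\ge(1+\eta)n$. Put $m_n=\lceil s_n\rceil$, so that $m_n-n\to\infty$. Apply Lemma~\ref{lem:split} to $A^{-s_n}X_n$ and multiply by $A^{s_n-m_n}$, whose eigenvalues lie in $[1,1/\lambda_p]$. We obtain splittings $(C_n,J_n)$ of $A^{-m_n}X_n$ in which the $J_n$ are symmetric and uniformly bounded, with $\E\norm{J_n}^2\ge t/4$. Restrict to a subsequence along which $\E J_nJ_n^\top\to\Sigma\ne0$.

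Let $a$ be the smallest index for which the diagonal block $\Sigma^{aa}$ is nonzero. As a $K\times K$ matrix, $\Sigma^{aa}$ is invariant under coordinate permutations and annihilates the all-ones vector. It is therefore $\tau$ times the orthogonal projection onto $V$, for some $\tau>0$. Since $\Sigma$ is positive semidefinite, its block rows and columns of index less than $a$ vanish. As $\lambda_b<\lambda_a$ for $b>a$, it follows that
\begin{equation}\label{eq:isolate}
\lambda_a^{-2u}A^u\Sigma A^u\to\tau\,\Pi_a\qquad(u\to\infty),
\end{equation}
where $\Pi_a$ is the projection of $V^p$ onto block $a$.

Fix $s\in\mathbb R$ and $v>0$. For $u\in\mathbb N$, put $k=\lceil v\lambda_a^{2(s-u)}/\tau\rceil$. Choose $n_1<\dots<n_k$ successively from the subsequence so that
\[
\norm{\E J_{n_i}J_{n_i}^\top-\Sigma}\le\frac1{uk},\qquad m_{n_1}-n_1\ge u,\qquad m_{n_i}-n_i\ge m_{n_{i-1}}\quad(i\ge2).
\]
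With $N=m_{n_k}$, the index ranges
\[
[N-m_{n_i},\,N-m_{n_i}+n_i)\quad(1\le i\le k)\qquad\text{and}\qquad[N-u,\infty)
\]
are pairwise disjoint and contain only nonnegative indices. The corresponding parts of $\sum_jA^j\xi_j$ are therefore independent. After multiplication by $A^{-(s+N-u)}$, the last part has the law of $Y=A^{-s}X$. Part $i$ becomes a vector $U_{u,i}$ with the law of $A^{u-s}A^{-m_{n_i}}X_{n_i}$, which has the splitting $(A^{u-s}C_{n_i},A^{u-s}J_{n_i})$. Dropping all other terms by (F1), we obtain
\[
\bar M^b(s)\ge M^b_{s+N-u}(X)\ge M^b\Bigl(Y+\sum_iU_{u,i}\Bigr),
\]
with independent summands on the right.

As $u\to\infty$, the vectors $A^{u-s}J_{n_i}$ tend to zero uniformly. By \eqref{eq:isolate} and the choice of $k$, their second-moment matrices sum to
\[
k\,A^{u-s}\Sigma A^{u-s}+O(1/u)\to v\,\Pi_a .
\]
Lemma~\ref{lem:clt} thus gives, for every $b$, $s$, and $v$,
\begin{equation}\label{eq:saturate}
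\bar M^b(s)\ge M^b(A^{-s}X+\Gamma_{v\Pi_a}).
\end{equation}

For $b=a$, (F1) bounds the right side below by $M^a(\Gamma_{v\Pi_a})=dv/(1+v)$. Letting $v\to\infty$ gives $\bar M^a(s)=d$.

For $b\ne a$, the added Gaussian only raises the noise variance in block $a$ to $1+v$. The right side of \eqref{eq:saturate} therefore equals $M^b$ of the vector obtained from $A^{-s}X$ by multiplying block $a$ by $(1+v)^{-1/2}$. Let $\tilde X$ be $X$ with block $a$ deleted. Letting $v\to\infty$ and using (F2) gives $\bar M^b(s)\ge M_s^b(\tilde X)$. By periodicity, $\bar M^b(s)\ge\lim_jM^b_{s+j}(\tilde X)$.

Substituting both conclusions into \eqref{eq:kappa} yields $\kappa(X)\ge d\chi_a+\kappa(\tilde X)$. The vector $\tilde X$ satisfies the hypotheses of the proposition for the remaining $p-1$ factors. By induction,
\[
\kappa(X)\ge\min_{S\not\ni a}\Bigl\{\rho_S+d\sum_{b\notin S}\chi_b\Bigr\}\ge\min_S\Bigl\{\rho_S+d\sum_{b\notin S}\chi_b\Bigr\}.\qedhere
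\]
\end{proof}

\end{document}
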